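# The Price of Skipping Aggregations: Matching Bounds on Global and Local Updates in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), delay and energy are saved by replacing global aggregations with local updates. Yan, Li, Zhang and He tune this exchange for convex smooth losses with bounded gradient divergence and a bounded global gradient. In this paper, we determine, up to absolute constants, the smallest worst-case error that any randomized algorithm can reach under these assumptions, for every number of local updates and aggregations. The main ingredient is a lower bound showing that optimal computation and optimal communication can be incompatible, even with exact gradients. When the global gradient bound is the only active constraint, $N$ users gain at most a constant factor from fewer than $N$ local updates per round, and saving more than a constant factor in aggregations multiplies the computation by order $N$. For unequal users, the relevant quantity is the sum of the reciprocals of their numbers of local updates. It follows that, for any unit costs, one of two closed-form designs is optimal up to a constant.

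## I. Introduction

Wireless devices hold data that they often cannot share. FL [2] lets them train a common model by alternating local updates with aggregations at a base station (BS). Both operations cost time and energy, so a designer must choose the number $K$ of aggregations and the number $\tau$ of local updates between them. Each user then performs $T=K\tau$ updates.

Earlier work on this choice either 1) analyzes and tunes a fixed algorithm, or 2) bounds a whole class of algorithms. In the first group, Wang et al. [3] adapt $\tau$ during a run of FedAvg. Yan et al. [1] replace this adaptation by closed-form expressions built on a bound $G$ on the gradient of the *global* loss. Upper and lower bounds for FedAvg under several heterogeneity conditions are given in [4]–[7].

In the second group, Arjevani and Shamir [8] bound the number of rounds from below, and [4], [6] do so for zero-respecting algorithms when heterogeneity is bounded at the optimum. When complexity is measured by the constants of the *local* losses, sliding methods are optimal in communication and computation at once [9]–[11]. The work closest to ours is that of Scaman et al. [10], who also consider a bound on the global gradient alone. On a domain of radius $R$ in dimension $d$, they prove the lower bound $\Omega(GR/K+GR/\sqrt T)$ for linear-span methods and the upper bound $O(d^{1/4}GR/K+GR/\sqrt T)$, and they leave the optimal rate open.

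However, both bounds of [10] have the centralized computation term $GR/\sqrt T$, which suggests that aggregations can be removed at no cost in computation. Lower bounds for parallel optimization [13], [14] do not settle this question, because they allow no sequential queries within a round. We show that in high dimension there is a cost, and we determine it. Our contributions are the following.

- We construct losses on which every algorithm has error $\Omega\big(GR\min\{1/\sqrt K,\sqrt{N/T}\}\big)$. This exceeds the lower bound of [10] by a factor of up to $\sqrt N$. Woodworth et al. [12] found a minimum of similar form for identical users with noisy gradients. Here the gradients are exact.
- We determine the minimax error in terms of $\tau$, $K$, $N$, $R$ and the regularity constants of [1], with no logarithmic gap. Under the global gradient bound alone, we also determine it for unequal numbers of local updates.
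- We obtain the optimal $(\tau,K)$ in closed form, up to constants, and identify when computation and communication conflict.

Section II describes the model, and Section III states the bounds. Section IV derives the trade-off and gives the matching algorithm. Section V evaluates an example, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Global and Local Updates

There are $N\ge2$ users. User $i$ has a data share $p_i>0$, with $\sum_ip_i=1$, and a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_ip_iF_i$, and it has a minimizer $w^*$ with $\|w^*\|\le R$.

An algorithm runs for $K$ rounds. In each round, user $i$ makes $\tau_i\ge1$ sequential *queries*, each returning the value and gradient of $F_i$ at one point. A query *precedes* another if it lies in an earlier round, or is made earlier in the same round by the same user.

Each query point is an arbitrary measurable function of a shared random seed and the answers to all preceding queries. The output $\hat w$ is a measurable function of the seed and all answers. The model thus covers FedAvg, momentum, control variates and messages of any size. Unless stated otherwise, $\tau_i=\tau$ and $T=K\tau$.

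### B. Delay and Energy Model

In [1], the expected training delay and the training energy of a round are proportional to $\tau$, and an aggregation has a fixed delay and energy. We therefore charge each resource as

$$c_{tr}T+c_{cm}K,\qquad c_{tr},c_{cm}\ge0. \tag{1}$$

The results of Section III hold for every $(\tau,K)$, so they can also be combined with other constraints, such as (17a) of [1].

### C. Problem Formulation

For a class of losses whose constants are known to the algorithm, the minimax error is

$$\sup_d\ \inf_{\text{algorithms}}\ \sup_{F_1,\dots,F_N}\ \mathbb E\,[F(\hat w)-F(w^*)]. \tag{2}$$

We evaluate (2), and then minimize (1) subject to (2) being at most $\varepsilon$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $c,C$ denote positive absolute constants.

## III. Convergence Analysis

We use the regularity conditions of [1], where $G$ is written $\nabla F^*$.

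*Assumption 1:* Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth, and $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$ for all $w$. We write $\delta=\sum_ip_i\delta_i>0$.

*Assumption 2:* $\|\nabla F(w)\|\le G$ for all $w$.

Without loss of generality, $G\le\rho$ and $\delta_i\le2\rho$. Let $\mathcal E$ be the value of (2) under both assumptions. Let $\mathcal E_G$ be its value for convex differentiable losses under Assumption 2 alone, with possibly unequal $\tau_i$. The *symmetric case* means $p_i=1/N$ and $\delta_i=\delta$. Define

$$\Delta=\min\{\delta,\sqrt N\,G\},\qquad H=\sum_{i=1}^N\frac1{\tau_i},\qquad r(n,L)=\min\Big\{\frac{\beta R^2}{n^2},\frac{LR}{\sqrt n}\Big\}.$$

Here $r(n,G)$ is the classical error of $n$ centralized gradient evaluations [17].

We do not use Theorem 3 of [1]. Its right-hand side is proportional to the square of an arbitrary lower bound on its left-hand side, so, read literally, it would force the error to vanish.

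The first lemma explains the appearance of $\sqrt N G$.

*Lemma 1: Let the $F_i$ be convex and differentiable, and put $d_i=\sup_w\|\nabla F_i(w)-\nabla F_i(0)\|$. Under Assumption 2, $\sum_ip_i^2d_i^2\le4G^2$.*

*Proof: See Appendix A.* ∎

Our main lower bound concerns the number of local updates.

*Theorem 1: In the symmetric case,*

$$\mathcal E\gtrsim r(T,G)+\min\Big\{\frac{GR}{\sqrt K},\ r(T,\Delta)\Big\}. \tag{3}$$

*For any weights and any $\tau_1,\dots,\tau_N$,*

$$\mathcal E_G\ge\frac{GR}{24\sqrt{K+1}}\min\{1,\sqrt H\}. \tag{4}$$

*Proof: See Appendix B.* ∎

In the construction, every query shows a user one new orthonormal direction. The $\tau$ directions of a round add up to a vector shared by all users, and their remaining components are private. Averaging over users shrinks the private components by $\sqrt N$, so the global gradient is small. A user working alone cannot separate the shared part from the private part, and so progresses at the rate set by its own, much larger, gradient.

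To complete the characterization, we also need a bound that persists for large $\tau$.

*Lemma 2: In the symmetric case, $\mathcal E\gtrsim\min\{r(K,G),\Delta R/K\}$. For any weights, $\mathcal E_G\gtrsim (GR/\sqrt K)\min\{1,\sqrt{N/K}\}$.*

*Proof: See Appendix C.* ∎

Together, these bounds are tight.

*Theorem 2: In the symmetric case,*

$$\mathcal E\asymp\min\Big\{r(K,G),\ \ \frac{\Delta R}{K}+r(T,G+\Delta)\Big\}, \tag{5}$$

*and the upper bound holds for all $p_i$ and $\delta_i$. For any weights and any $\tau_1,\dots,\tau_N$,*

$$\mathcal E_G\asymp\frac{GR}{\sqrt K}\,\min\Bigg\{1,\ \sqrt{\frac NK+\sum_{i=1}^N\frac1{\tau_i}}\Bigg\}. \tag{6}$$

*Proof: See Appendix D.* ∎

The upper bounds are attained by deterministic methods in which each user uploads one vector per round. The lower bounds hold in every dimension $d\ge CN^2(K\max_i\tau_i)^5$, on instances where all users have a common minimizer.

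Adapting $\tau$ during the run, as in [3], cannot improve (5) by more than a constant. Indeed, a run with at most $K$ rounds and $T\ge K$ updates can be cut into at most $2K$ rounds of at most $\lceil T/K\rceil$ updates.

## IV. Optimal Trade-off between Local Updates and Aggregations

### A. Closed-Form Solution

For a target error $\varepsilon$, put

$$K_1=\min\Big\{\frac{G^2R^2}{\varepsilon^2},\sqrt{\frac{\beta R^2}{\varepsilon}}\Big\},\qquad K_2=\frac{\Delta R}{\varepsilon},\qquad T_2=\min\Big\{\frac{(G+\Delta)^2R^2}{\varepsilon^2},\sqrt{\frac{\beta R^2}{\varepsilon}}\Big\}.$$

*Theorem 3: In the symmetric case, $\mathcal E\le\varepsilon$ requires either $K\ge cK_1$, or both $K\ge cK_2$ and $T\ge cT_2$. Conversely, each of the designs*

$$\text{(I)}\ \ K=\lceil CK_1\rceil,\ \tau=1,\qquad\qquad\text{(II)}\ \ K=\lceil CK_2\rceil,\ \tau=\lceil CT_2/K\rceil$$

*achieves $\mathcal E\le\varepsilon$. For all $c_{tr},c_{cm}$, the cheaper of the two minimizes (1) up to an absolute constant.*

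*Proof:* We have $r(n,L)\le\varepsilon$ exactly when $n\ge\min\{(LR/\varepsilon)^2,\sqrt{\beta R^2/\varepsilon}\}$. Scaling $\varepsilon$ by a constant changes $K_1,K_2,T_2$ by at most constant factors, so the first two claims follow from (5). Since also $T\ge K\ge1$, every feasible pair $(T,K)$ is, up to a constant, at least as large in both coordinates as that of (I) or (II). ∎

The two resources therefore conflict exactly when $K_2\ll K_1\ll T_2$. This requires $\delta\gg G$ and a large $\beta$. In all other cases, one design is optimal for both resources.

*Corollary 1: In the symmetric case, let $n=(GR/\varepsilon)^2\ge1$, $\Gamma=\Delta/G\ge1$ and $\beta\ge\Delta^4R^2/\varepsilon^3$. Error $\varepsilon$ is attainable with $T=K\asymp n$, and also with $\tau\asymp K\asymp\Gamma\sqrt n$. However, every algorithm that attains it with $K<cn$ has $T\ge c\,\Gamma^2n$.*

*Proof:* Here $K_1=n$, $K_2=\Gamma\sqrt n$ and $\Gamma^2n\le T_2\le4\Gamma^2n$. ∎

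The price of skipping aggregations is thus $\Gamma^2=\min\{\delta^2/G^2,N\}$. It is paid in full as soon as more than a constant factor is saved. Unequal users do not avoid it.

*Corollary 2: Suppose that $\mathcal E_G\le\varepsilon$ and $K<cn$, where $n=(GR/\varepsilon)^2$. Then the total number of queries satisfies $K\sum_i\tau_i\ge cN^2n$. If one query takes user $i$ time $t_i$, the training delay satisfies*

$$K\max_i\tau_it_i\ \ge\ c\,n\sum_it_i .$$

*Proof:* For small $c$, (4) forces $H<1$ and $K\ge cnH$. Now use $H\sum_i\tau_i\ge N^2$ and $H\max_i\tau_it_i\ge\sum_it_i$. ∎

By comparison, design (I) needs $O(Nn)$ queries and training delay $O(n\max_it_i)$. Once aggregations are skipped, the users' computing times add up as if they worked one after another.

### B. Matching Algorithm

Design (I) runs a centralized method on $F$. Design (II) uses Algorithm 1, a variant of communication sliding [9], [10] and accelerated sliding [11], [18]. It works with losses $f_i$ that differ from $p_iF_i$ by linear terms and satisfy $\sum_if_i=F$. Its inputs are specified in Appendix D.

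**Algorithm 1: Sliding with unequal local updates**

*Input:* losses $f_i$, weights $q_i>0$ summing to one, and $\sigma,\nu_i>0$.

Set $\theta=\sigma/(2KR)$, $\mu=4K^2\theta$ and $x_i=z_i=v_i=S_i=\bar v=0$. For $k=1,\dots,K$, with $b_k=2k-1$:

1. User $i$ sets $\xi_i=\theta\,(S_i+b_k(v_i-\bar v))$.
2. For $t=(k-1)\tau_i+1,\dots,k\tau_i$, with $A_t=t^2/\tau_i^2$ and $\alpha_t=A_t-A_{t-1}$, it computes
$$y_i\leftarrow(A_{t-1}x_i+\alpha_tz_i)/A_t,$$
$$z_i\leftarrow\arg\min_z\Big\{\alpha_t\langle\nabla f_i(y_i)+q_i\xi_i,z\rangle+\frac{\mu q_i\alpha_t}{2b_k}\|z-v_i\|^2+\frac{\nu_i}2\|z-z_i\|^2\Big\},$$
$$x_i\leftarrow(A_{t-1}x_i+\alpha_tz_i)/A_t .$$
3. It replaces $v_i$ by the average of this round's new points $z_i$, with weights $\alpha_t/b_k$, and uploads $v_i$.
4. The BS broadcasts $\bar v=\sum_iq_iv_i$, and user $i$ sets $S_i\leftarrow S_i+b_k(v_i-\bar v)$.

*Output:* $\hat w=\sum_ip_ix_i$.

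The $\alpha_t$ of round $k$ sum to $b_k$. Hence the final $x_i$ is the average of the uploads of user $i$ with weights $b_k/K^2$, and the BS can form $\hat w$.

## V. Numerical Illustration

Table I evaluates Theorem 3 for $N=100$ and $GR/\varepsilon=10^3$, with $\beta$ and $\delta$ large and absolute constants dropped. The required number of aggregations is $K=\min\{n,\max\{\sqrt{Nn},Nn/\tau\}\}$ with $n=10^6$. The entries are values of this formula, not simulations.

**Table I: Resources needed to reach error $\varepsilon$**

| $\tau$ | $1$ | $20$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|---|---|---|
| $K$ | $10^6$ | $10^6$ | $10^6$ | $10^5$ | $10^4$ | $10^4$ |
| $T$ | $10^6$ | $2\cdot10^7$ | $10^8$ | $10^8$ | $10^8$ | $10^9$ |

Every other column is dominated by $\tau=1$ or by $\tau=10^4$. In particular, a moderate value such as $\tau=20$ adds computation without saving aggregations in the worst case.

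## VI. Conclusions

We have determined how far any choice of algorithm and update schedule can go under the regularity assumptions of [1]. When the global gradient is much smaller than the gradient divergence and smoothness is weak, the optimal design either aggregates after every update or takes $\tau$ comparable to $K$. The results are worst-case statements in high dimension. Low dimensions, and schemes that shift the workload between users from round to round, are not covered.

## Appendix A: Proof of Lemma 1

For any points $w_1,\dots,w_N$, the affine function $w\mapsto\sum_ip_i[F_i(w_i)+\langle\nabla F_i(w_i),w-w_i\rangle]$ lies below the $G$-Lipschitz function $F$ on all of $\mathbb R^d$. Hence its slope $\sum_ip_i\nabla F_i(w_i)$ has norm at most $G$.

Replace each $w_i$ by $0$ independently with probability $1/2$. The resulting random slope still has norm at most $G$, so its variance satisfies

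$$\tfrac14\sum_ip_i^2\|\nabla F_i(w_i)-\nabla F_i(0)\|^2\le G^2 .$$

Taking the supremum over the $w_i$ proves the lemma. ∎

## Appendix B: Proof of Theorem 1

We first reduce lower bounds to orthogonality relations. The reduction combines known tools: a randomly rotated maximum of affine functions [13], smoothing by infimal convolution [15], and a norm term that handles distant queries [16]. The new element is the arrangement of the vectors across users in part 2.

### 1) Chains

Label the queries by $\omega=(i,k,t)$, for user $i$, round $k$ and step $t$. A *chain* consists of:

- a unit vector $u$;
- for each user, a scale $s_i\ge0$, integers $1\le J_i\le m_i$, and vectors $a_{i1},\dots,a_{iJ_i}$;
- for each query $\omega$ of user $i$, an index $j_\omega\in\{1,\dots,J_i\}$.

We say that $\omega$ *exposes* $a_{i1},\dots,a_{ij_\omega}$. The scales are not all zero, and we require the following.

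**(C1)** For all $i,j$, we have $\langle a_{ij},u\rangle=-1/\sqrt{m_i}$ and $\|a_{ij}\|\le2\sqrt{m_i}$. For $j\ge2$, we have $\|a_{ij}-a_{i,j-1}\|\le3$.

**(C2)** Let $\omega$ belong to user $i$, and let $j>j_\omega$. Then $a_{ij}-a_{ij_\omega}$ is orthogonal to every vector exposed by a query preceding $\omega$. Moreover, $\langle a_{ij_\omega}-a_{ij},a_{il}\rangle\le1$ for all $l\le j_\omega$.

**(C3)** The vector $\bar a=\sum_is_ia_{iJ_i}$ is orthogonal to every exposed vector.

Put $m=\max_im_i$, $Q=K\sum_i\tau_i$, $\|s\|=(\sum_is_i^2)^{1/2}$ and

$$M=\max\Big\{\Big\|\sum_is_ig_i\Big\|:\ g_i\in\operatorname{conv}\{0,a_{i1},\dots,a_{iJ_i}\}\Big\}.$$

*Lemma 3: Given a chain, weights $p_i$, a dimension $d\ge417NQm^4$ and an algorithm, there are convex losses with a common minimizer of norm $R$ such that:*

1. *$p_iF_i$ is $(32s_im_i^{3/2}/R)$-smooth and $s_i(1+\max_j\|a_{ij}\|)$-Lipschitz;*
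2. *$\|\nabla F\|\le M+\|s\|$ everywhere;*
3. *$\mathbb E[F(\hat w)-F(w^*)]\ge\frac R8\sum_is_i/\sqrt{m_i}$.*

*Users with the same weight, scale, $m_i$ and vectors receive the same loss.*

*Proof:* **The losses.** Put

$$\kappa=\frac1{4\sqrt{Nm}},\qquad\epsilon_i=\frac R{4\sqrt{m_i}},\qquad\lambda_i=\frac{\epsilon_i}{8m_i},$$

and define

$$h_i(x)=\max\Big\{-2\epsilon_i,\ \max_{j\le J_i}\Big[\langle a_{ij},x\rangle+\frac{J_i+1-j}{m_i}\big(\kappa\|x\|+\epsilon_i\big)\Big]\Big\},$$

$$\phi_i(x)=\min_y\Big\{h_i(y)+\frac{\|x-y\|^2}{2\lambda_i}\Big\},\qquad F_i=\frac{s_i}{p_i}\phi_i .$$

Every subgradient of $h_i$ lies within distance $\kappa$ of $\operatorname{conv}\{0,a_{i1},\dots,a_{iJ_i}\}$. In particular, $h_i$ is $3\sqrt{m_i}$-Lipschitz.

The Moreau envelope $\phi_i$ is convex and $1/\lambda_i$-smooth. Its gradient is $(x-y)/\lambda_i\in\partial h_i(y)$, where the minimizer $y$ is called the proximal point. This gives claim 1. It also gives claim 2, because $\kappa\sum_is_i\le\|s\|$. The Lipschitz bound further yields

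$$\phi_i\ge h_i-\tfrac92\lambda_im_i\ge h_i-\epsilon_i. \tag{7}$$

At $x=Ru$, every bracket is at most $-4\epsilon_i+\kappa R+\epsilon_i\le-2\epsilon_i$. Hence $Ru$ minimizes every $h_i$ and every $\phi_i$, and

$$\min F=-2\sum_is_i\epsilon_i. \tag{8}$$

**Truncation.** For a query $\omega$ of user $i$, let $h^\omega$ be $h_i$ with the brackets $j>j_\omega$ deleted, and let $\phi^\omega$ be its envelope with the same $\lambda_i$. We claim that $\phi_i$ and $\phi^\omega$ have the same value and gradient at any $x$ satisfying

$$|\langle a_{ij}-a_{ij_\omega},x\rangle|\le\frac{\kappa(j-j_\omega)}{m_i}\|x\|\qquad\text{for all }j>j_\omega. \tag{9}$$

Let $y$ be the proximal point of $x$ for $h^\omega$. Then $x-y=\lambda_i(g+v)$ with $g\in\operatorname{conv}\{0,a_{i1},\dots,a_{ij_\omega}\}$ and $\|v\|\le1$. In particular, $\|x-y\|\le3\lambda_i\sqrt{m_i}$.

Fix $j>j_\omega$, and put $n=j-j_\omega$ and $b=a_{ij}-a_{ij_\omega}$. By (C1), $\|b\|\le3n$. By (C2), $-\langle b,g\rangle\le1$. Therefore

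$$\langle b,y\rangle\le\frac{\kappa n}{m_i}\big(\|y\|+3\lambda_i\sqrt{m_i}\big)+\lambda_i+3n\lambda_i\le\frac{\kappa n}{m_i}\|y\|+7n\lambda_i\le\frac n{m_i}\big(\kappa\|y\|+\epsilon_i\big).$$

So at $y$, bracket $j$ is at most bracket $j_\omega$, and $h_i(y)=h^\omega(y)$. Since $h_i\ge h^\omega$ everywhere, $y$ is also the proximal point for $h_i$. The claim follows.

**Random rotation.** Apply one Haar-random orthogonal map of $\mathbb R^d$ to all vectors of the chain, and fix the seed of the algorithm. Consider the auxiliary run in which each query $\omega$ is answered with $\phi^\omega$ in place of $\phi_i$. Precedence is transitive, so in this run the query point $x_\omega$ is a function of the vectors exposed by the queries preceding $\omega$.

Condition on those vectors. By (C2), $b=a_{ij}-a_{ij_\omega}$ is uniform on a sphere in their orthogonal complement, whose dimension is at least $d-Nm$. Hence the conditional mean of $\langle b,x_\omega\rangle^2$ is at most $\|b\|^2\|x_\omega\|^2/(d-Nm)$. By Markov's inequality, each of the at most $Qm$ inequalities (9) fails with probability at most $9m^2/(\kappa^2(d-Nm))$.

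The same argument applies to the auxiliary output, using (C3) and $\|\bar a\|\le2\sqrt m\sum_is_i$. It shows that

$$|\langle\bar a,\hat w\rangle|\le\frac\kappa m\|\hat w\|\sum_is_i \tag{10}$$

fails with probability at most $4m^3/(\kappa^2(d-Nm))$. The total failure probability is at most $208NQm^4/(d-Nm)\le1/2$.

If nothing fails, induction over the queries shows that the true run equals the auxiliary run. Then (7), the brackets $j=J_i$, and (10) give

$$F(\hat w)\ge\langle\bar a,\hat w\rangle+\frac\kappa m\|\hat w\|\sum_is_i-\sum_is_i\epsilon_i\ge-\sum_is_i\epsilon_i .$$

By (8), the error is at least $\sum_is_i\epsilon_i$ with probability at least $1/2$. Averaging over the seed, some rotation satisfies claim 3. ∎

### 2) A shared direction hidden among private ones

Take orthonormal vectors $e_1,\dots,e_{K+1}$. For $i\le N$ and $k\le K+1$, take subspaces $P_{ik}$ of dimension $\tau_i-1$, orthogonal to one another and to all of $e_1,\dots,e_{K+1}$. In $\mathbb Re_k\oplus P_{ik}$, choose an orthonormal basis $u_{ik1},\dots,u_{ik\tau_i}$ whose sum is $\sqrt{\tau_i}\,e_k$.

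Each $u_{ikt}$ equals $e_k/\sqrt{\tau_i}$ plus a vector of $P_{ik}$. Thus the vectors of one user are orthonormal, vectors with different $k$ are orthogonal, and

$$\langle u_{ikt},u_{i'kt'}\rangle=\frac1{\sqrt{\tau_i\tau_{i'}}}\qquad(i\ne i'). \tag{11}$$

Define

$$J_i=m_i=(K+1)\tau_i,\qquad a_{i,(k-1)\tau_i+t}=-u_{ikt},\qquad j_{(i,k,t)}=(k-1)\tau_i+t,\qquad u=\frac{\sum_ke_k}{\sqrt{K+1}}.$$

Condition (C1) is immediate. The queries preceding $\omega=(i,k,t)$ expose only vectors from blocks before $k$, and vectors of user $i$ with index below $j_\omega$. All of these are orthogonal to $a_{ij}$ for $j\ge j_\omega$. The inner products in (C2) are $0$ or $1$, so (C2) holds. Block $K+1$ is never exposed, so (C3) holds for all scales.

Put $B=\sum_is_i/\sqrt{\tau_i}$. In the definition of $M$, we have $\|g_i\|\le1$, and (11) gives $\langle g_i,g_{i'}\rangle\le1/\sqrt{\tau_i\tau_{i'}}$ for $i\ne i'$. Hence $M^2\le\|s\|^2+B^2$, and Lemma 3 yields

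$$\|\nabla F\|\le2\|s\|+B,\qquad\mathbb E[F(\hat w)-F(w^*)]\ge\frac{RB}{8\sqrt{K+1}}. \tag{12}$$

**Proof of (4).** Take $s_i=\gamma/\sqrt{\tau_i}$ with $\gamma=G/(2\sqrt H+H)$. Then $2\|s\|+B=G$, and

$$B=\frac{G\sqrt H}{2+\sqrt H}\ge\frac G3\min\{1,\sqrt H\}.$$

**Proof of (3).** Take $s_i=\gamma/N$. Each $F_i$ is $2\gamma$-Lipschitz and $32\gamma(2T)^{3/2}/R$-smooth, and its divergence is at most $4\gamma$. By (12), $\|\nabla F\|\le\gamma(2/\sqrt N+1/\sqrt\tau)$. Since $\delta\le2\rho$, Assumptions 1 and 2 hold for

$$\gamma=c\min\{\delta,\ \sqrt NG,\ \sqrt\tau\,G,\ \beta R/T^{3/2}\}.$$

The expected error is at least $\gamma R/(8\sqrt{2T})\gtrsim\min\{GR/\sqrt K,r(T,\Delta)\}$.

For the other term of (3), give every user the vectors of user 1. Conditions (C1)–(C3) hold for the same reasons as before. All losses now coincide, so the divergence is zero and $\gamma=c\min\{G,\beta R/T^{3/2}\}$ is admissible. The expected error is $\gtrsim r(T,G)$. The larger of the two bounds is at least half their sum. ∎

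## Appendix C: Proof of Lemma 2

As in [8], we distribute the links of a chain among the users so that nobody can advance far alone. We assign the links by signs, chosen to keep the global gradient small. Let $n=\lfloor N/2\rfloor\ge N/3$.

**Signs.** There are $\pi_{il}\in\{\pm1\}$, for $i\le n$ and $l\le K$, such that

$$\Psi(\zeta):=\frac1n\sum_{i\le n}\max_{j\le K}\Big|\sum_{l\le j}\pi_{il}\zeta_l\Big|\le4\sqrt{1+K/n}\,\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^K. \tag{13}$$

To see this, draw the signs independently and uniformly, and fix a unit vector $\zeta$. Let $X$ be one of the $n$ maxima, and let $Y$ be the corresponding full sum. Lévy's inequality states that $\mathbb P(X>x)\le2\,\mathbb P(|Y|>x)$. Hence $\mathbb Ee^{tX}\le2\,\mathbb Ee^{t|Y|}\le4e^{t^2/2}$ for $t>0$, and independence gives $\mathbb P(\Psi(\zeta)>t)\le4^ne^{-nt^2/2}$.

Take $t=2\sqrt{1+K/n}$ and a $1/2$-net of the unit sphere with at most $5^K$ points. Since $5^K4^ne^{-2n-2K}<1$, some choice of signs has $\Psi\le t$ on the net. As $\Psi$ is a seminorm, $\Psi\le2t$ on the sphere, which is (13).

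Put $\pi_{n+i,l}=-\pi_{il}$ for $i\le n$ and $l\le K$, and put $s_i=\gamma/N$ for $i\le2n$. If $N$ is odd, the last user has scale zero and arbitrary signs. Finally, put $\pi_{i,K+1}=-1$ for all $i$.

**The chain.** Let $m_i=m=2K+1$, $J_i=K+1$ and $j_{(i,k,t)}=k$. For orthonormal $e_1,\dots,e_m$, let $u=\sum_le_l/\sqrt m$ and

$$a_{ij}=\sum_{l<j}\pi_{il}(e_{2l-1}-2e_{2l}+e_{2l+1})+\begin{cases}-e_{2j-1},&\pi_{ij}=-1,\\ e_{2j-1}-2e_{2j},&\pi_{ij}=+1.\end{cases}$$

The coordinates of $a_{ij}$ sum to $-1$ and lie in $[-2,2]$. The difference $a_{i,j+1}-a_{ij}$ is as follows.

| | $\pi_{i,j+1}=-1$ | $\pi_{i,j+1}=+1$ |
|---|---|---|
| $\pi_{ij}=-1$ | $2e_{2j}-2e_{2j+1}$ | $2e_{2j}-2e_{2j+2}$ |
| $\pi_{ij}=+1$ | $0$ | $2e_{2j+1}-2e_{2j+2}$ |

This proves (C1).

Let $V_{ik}$ be the span of $e_1,\dots,e_{2k-1}$ if $\pi_{ik}=-1$, and of $e_1,\dots,e_{2k}$ otherwise. It contains $a_{i1},\dots,a_{ik}$ and every vector exposed before round $k$. By the table, it is orthogonal to $a_{ij}-a_{ik}$ for all $j>k$. This proves (C2).

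Finally, $a_{i,K+1}+a_{n+i,K+1}=-2e_m$, and no exposed vector involves $e_m$. This proves (C3).

**Constants.** For a unit vector $x$, put $\zeta_l=\langle e_{2l-1}-2e_{2l}+e_{2l+1},x\rangle$, so that $\|\zeta\|\le4$. Then

$$\sum_is_i\max_j|\langle a_{ij},x\rangle|\le\gamma\,(\Psi(\zeta)+3).$$

By (13) and Lemma 3, $\|\nabla F\|\le M+\|s\|\le20\gamma\sqrt{1+3K/N}$, and the expected error is at least $\gamma R/(12\sqrt m)$. Choosing $\gamma=cG\min\{1,\sqrt{N/K}\}$ proves the bound on $\mathcal E_G$.

In the symmetric case, each $F_i$ is $3\gamma\sqrt m$-Lipschitz and $32\gamma m^{3/2}/R$-smooth, and its divergence is at most $6\gamma\sqrt m$. Hence

$$\gamma=c\min\{G,\ G\sqrt{N/K},\ \delta/\sqrt K,\ \beta R/K^{3/2}\}$$

is admissible, and it gives the bound on $\mathcal E$. ∎

## Appendix D: Proof of Theorem 2

### 1) Lower bounds

Since $r(T,G+\Delta)\le r(T,G)+r(T,\Delta)$ and $r(K,G)\le GR/\sqrt K$, the right side of (5) is at most

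$$\min\{r(K,G),\Delta R/K\}+r(T,G)+\min\{GR/\sqrt K,r(T,\Delta)\}.$$

By Lemma 2 and (3), this is $\lesssim\mathcal E$. In the same way, Lemma 2 and (4) give the lower bound in (6).

### 2) Analysis of Algorithm 1

Suppose that $f_i-p_iF$ is $\psi_i$-Lipschitz and that $\sum_i\psi_i^2/q_i\le\sigma^2$. Then $f_i$ is $\ell_i$-Lipschitz with $\ell_i=p_iG+\psi_i$.

For $X=(x_1,\dots,x_N)$, write $\bar x=\sum_iq_ix_i$, $\|X\|_q^2=\sum_iq_i\|x_i\|^2$ and $X^\perp=(x_i-\bar x)_i$. The map $X\mapsto X^\perp$ is an orthogonal projection for this norm. The functions $f_i-p_iF$ sum to zero at $\bar x$, so convexity and the Cauchy–Schwarz inequality give

$$F(\hat w)\le\sum_ip_iF(x_i)\le\sum_if_i(x_i)+\sum_i\psi_i\|x_i-\bar x\|\le\sum_if_i(x_i)+\sigma\|X^\perp\|_q. \tag{14}$$

Fix a user and drop its index. Let $x_t,y_t,z_t$ be the points of step $t$, and let $v_k$ be the upload of round $k$. Put $g_t=\nabla f(y_t)$ and $D_t=f(x_t)-f(y_t)-\langle g_t,x_t-y_t\rangle$. Convexity gives

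$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+\alpha_tf(w^*)+\alpha_t\langle g_t,z_t-w^*\rangle+A_tD_t .$$

For a step $t$ in round $k$, the optimality condition for $z_t$ gives

$$\begin{aligned}\alpha_t\langle g_t+q\xi_k,z_t-w^*\rangle={}&\frac{\mu q\alpha_t}{2b_k}\big(\|v_{k-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-v_{k-1}\|^2\big)\\&+\frac\nu2\big(\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-1}\|^2\big).\end{aligned}$$

By Jensen's inequality, the first line on the right sums over round $k$ to at most

$$\frac{\mu q}2\big(\|v_{k-1}-w^*\|^2-\|v_k-w^*\|^2-\|v_k-v_{k-1}\|^2\big).$$

Define, for user $i$,

$$I_i=\frac{\nu_iR^2}2+\sum_t\Big(A_tD_t-\frac{\nu_i}2\|z_t-z_{t-1}\|^2\Big).$$

Let $V_k$, $\Xi_k$ and $\mathsf S_k$ collect the users' vectors $v_i$, $\xi_i$ and $S_i$ at the end of round $k$. Sum the relations above over all steps and users. Since $A_{K\tau_i}=K^2$ and $\sum_iq_i\xi_i=0$, we obtain

$$K^2\Big(\sum_if_i(x_i)-F(w^*)\Big)+\sum_k\langle\Xi_k,b_kV_k^\perp\rangle_q\le\frac{\mu R^2}2-\frac\mu2\sum_k\|V_k-V_{k-1}\|_q^2+\sum_iI_i. \tag{15}$$

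We have $\Xi_k=\theta(\mathsf S_{k-1}+b_kV_{k-1}^\perp)$ and $\mathsf S_k=\mathsf S_{k-1}+b_kV_k^\perp$. Expanding the squares gives

$$\langle\Xi_k,b_kV_k^\perp\rangle_q\ge\frac\theta2\big(\|\mathsf S_k\|_q^2-\|\mathsf S_{k-1}\|_q^2\big)-\frac{\theta b_k^2}2\|V_k-V_{k-1}\|_q^2 .$$

Moreover, $\theta b_k^2\le\mu$, $\mathsf S_K=K^2X^\perp$ and $\sigma\|\mathsf S_K\|_q\le\frac\theta2\|\mathsf S_K\|_q^2+\frac{\sigma^2}{2\theta}$. Since $\mu R^2/2=\sigma^2/(2\theta)=\sigma KR$, combining (14) and (15) yields

$$F(\hat w)-F(w^*)\le\frac{2\sigma R}K+\frac1{K^2}\sum_iI_i. \tag{16}$$

To bound $I_i$, note that $x_t-y_t=(\alpha_t/A_t)(z_t-z_{t-1})$.

- If $f_i$ is $p_i\beta$-smooth, then $A_tD_t\le(2p_i\beta/\tau_i^2)\|z_t-z_{t-1}\|^2$, because $\alpha_t^2/A_t\le4/\tau_i^2$.
- In any case, $A_tD_t\le2\ell_i\alpha_t\|z_t-z_{t-1}\|$, so each summand of $I_i$ is at most $2\ell_i^2\alpha_t^2/\nu_i$. Also, $\sum_t\alpha_t^2\le4K^3/(3\tau_i)$.

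Therefore

$$I_i\le\frac{\nu_iR^2}2\quad\text{if }\nu_i=\frac{4p_i\beta}{\tau_i^2},\qquad\qquad I_i\le\frac{\nu_iR^2}2+\frac{3\ell_i^2K^3}{\tau_i\nu_i}\quad\text{for every }\nu_i>0. \tag{17}$$

### 3) Choice of inputs

With one evaluation of $\nabla F$ per round, the averaged subgradient method has error $O(GR/\sqrt K)$, and the accelerated gradient method has error $O(\beta R^2/K^2)$ [17]. This gives the first branch of both (5) and (6). For the second branch, we use one of two settings.

**Setting 1** is used for (5) when $\delta\le\sqrt NG$. Take $f_i=p_iF_i$, $\psi_i=p_i\delta_i$ and $q_i=p_i(1+\delta_i/\delta)/2$. Then $\sum_i\psi_i^2/q_i\le2\delta^2$.

**Setting 2** is used for (5) when $\delta>\sqrt NG$, and for (6). Spend one round computing $\nabla F(0)$, and take

$$f_i(w)=p_i\big(F_i(w)-\langle\nabla F_i(0)-\nabla F(0),w\rangle\big),\qquad\psi_i=p_i(d_i+2G),\qquad q_i=\frac{p_i+1/N}2 .$$

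Lemma 1 gives $\sum_i\psi_i^2\le16G^2$ and $\sum_i\ell_i^2\le25G^2$. Hence $\sum_i\psi_i^2/q_i\le32NG^2$. The algorithm does not need to know the $d_i$.

In Setting 2, Algorithm 1 runs for the remaining $K-1$ rounds, which changes the bounds below only by constants when $K\ge2$. When $K=1$, the first branch is already the minimum in this setting.

**Upper bound in (5).** In both settings, $\sigma=6\Delta$ is admissible. Since $q_i\ge p_i/2$, we also have $\sum_i\ell_i^2/q_i\le36(G+\Delta)^2$. Take either $\nu_i=4p_i\beta/\tau^2$ for all $i$, or $\nu_i=12q_i(G+\Delta)K^{3/2}/(R\sqrt\tau)$ for all $i$. With the better choice, (16) and (17) give

$$F(\hat w)-F(w^*)\le\frac{12\Delta R}K+\min\Big\{\frac{2\beta R^2}{T^2},\frac{15(G+\Delta)R}{\sqrt T}\Big\}.$$

**Upper bound in (6).** Take $\sigma=6\sqrt NG$ and $\nu_i=12GK^{3/2}/(R\sqrt H\,\tau_i)$. Then (16) and (17) give

$$F(\hat w)-F(w^*)\le\frac{12\sqrt NGR}K+13\,GR\sqrt{\frac HK}.$$

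This proves Theorem 2. ∎
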